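# Worst-Case Complexity of Line-Search Newton for Ridge Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many iterations Newton's method with a line search needs for $\ell_2$-regularized logistic regression. Let $\kappa=R^2/\lambda$, where $R$ bounds the norms of the examples and $\lambda$ is the regularization parameter. Self-concordance theory gives $O(\kappa)$ iterations, the same dependence as for gradient descent. We prove that $O(\kappa^{3/4})$ iterations suffice, plus a doubly logarithmic term in the accuracy. This bound also covers proximal Newton iterations with any convex penalty. We then show that the exponent $3/4$ is optimal, both for exact line search and for Armijo backtracking, when the method starts from the origin. In the worst case, the method therefore needs polynomially more iterations than accelerated gradient descent.

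## I. Introduction

Logistic regression is a standard model in biostatistics, credit scoring and text classification. When there are many features, it is usually fitted with a ridge penalty:

$$
\min_w\ F(w)=\frac1n\sum_{i=1}^n\ell(a_i^\top w)+\frac\lambda2\|w\|^2,\qquad \ell(u)=\log(1+e^{-u}). \tag{1}
$$

Here $a_i$ is the $i$th feature vector multiplied by its label, $\|a_i\|\le R$, and $a_i^\top w$ is called its margin. The parameter $\lambda$ is often small, so that $\kappa=R^2/\lambda$ is large.

The classical solver is Newton's method, also known as iteratively reweighted least squares [1], safeguarded by a line search. Its proximal version is widely used for sparse models [2], [3]. The method converges quadratically near the solution, but the time it takes to get there is less well understood. The best bound in terms of $\kappa$ that we know of is $O(\kappa)$ iterations [4]–[6]. Better guarantees have been obtained by changing the algorithm, through path following, trust regions or regularization of the Hessian [6], [9]–[12]. These results leave open whether the ordinary method is really slower than its variants, and whether it has any worst-case advantage in $\kappa$ over gradient descent.

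We answer both questions. Up to logarithmic factors, the worst-case number of iterations on Problem (1) is $\kappa^{3/4}$.

The upper bound combines two estimates, one on the accepted step size and one on the Newton decrement. Most of the work goes into the lower bound, for which both estimates must be nearly tight along a single trajectory. We build a dataset from two blocks of features. The first keeps the decrement small far from the optimum, and the second forces the line search to take short steps.

Section II presents the algorithm and earlier results. Section III proves the upper bound, Section IV constructs the worst-case datasets, and Section V concludes. Two technical proofs are given in the appendix.

## II. Newton algorithm with line search

For the upper bound we consider the more general problem

$$
\min_w\ F(w)=f(w)+h(w). \tag{2}
$$

The penalty $h$ is proper, closed and convex. The function $f$ is three times continuously differentiable and satisfies

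$$
\nabla^2f(w)\succeq\lambda I,\qquad |\nabla^3f(w)[u,v,v]|\le R\,\|u\|\;v^\top\nabla^2f(w)v \tag{3}
$$

for all $w,u,v$. The second condition is called quasi-self-concordance [7], [11]. Since $|\ell'''|\le\ell''$, Problem (1) is a special case, and so is elastic-net logistic regression. We write $w^\star$ for the minimizer and $F^\star$ for the minimum.

### A. Optimization scheme

At a point $w\in\operatorname{dom}h$, let $g=\nabla f(w)$ and $H=\nabla^2f(w)$. The search direction and the decrement are

$$
d=\arg\min_z\ g^\top z+\tfrac12z^\top Hz+h(w+z),\qquad
\delta=-g^\top d-h(w+d)+h(w). \tag{4}
$$

When $h=0$, we have $d=-H^{-1}g$ and $\delta=d^\top Hd$.

> **Algorithm 1: Newton algorithm with line search**
>
> Starting from $w_0$, repeat:
> 1. Compute $d$ and $\delta$ from (4).
> 2. Choose $t$ by one of the following rules.
>    - *Backtracking*, with a fixed $\sigma\in(0,1/2)$: take the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that $F(w+td)\le F(w)-\sigma t\delta$.
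>    - *Exact search*: minimize $F(w+td)$ over $t\ge0$.
> 3. Set $w\leftarrow w+td$.

Rescaling $w$ or $F$ does not change the iterations.

### B. Related works

Table I compares the bounds for Problem (1) started at the origin.

**Table I.** Number of iterations, ignoring logarithmic factors.

| Method | Iterations |
|---|---|
| Gradient descent [13] | $O(\kappa)$ |
| Accelerated gradient descent [13] | $O(\kappa^{1/2})$ |
| Path-following, trust-region or regularized Newton [6], [9]–[11] | $O(\kappa^{1/2})$ |
| Accelerated second-order methods [11], [12] | $O(\kappa^{1/3})$ |
| Algorithm 1, by self-concordance [4], [5] | $O(\kappa)$ |
| **Algorithm 1, this work** | $\Theta(\kappa^{3/4})$ |

Zhang and Xiao [5] observed that $\kappa F/4$ is standard self-concordant. The classical analysis [4] then bounds the damped phase by $O(\kappa(F(w_0)-F^\star))$. Dvurechensky and Nesterov [6] take this estimate as the benchmark for damped Newton and improve on it by path following.

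Bach [7] introduced the condition on third derivatives in (3), and Sun and Tran-Dinh [8] used it to derive longer explicit step sizes. Karimireddy et al. [9] obtained global rates by evaluating the quadratic model on the segment that leads to the minimizer. Our Lemma 2 uses the same idea.

On the negative side, Mascarenhas [14] and Jarre and Toint [15] showed that Newton's method with a line search can fail to find a minimizer. Cartis et al. [16] showed that Newton's method can be as slow as steepest descent on non-convex functions. We borrow from this literature the strategy of choosing the iterates first and fitting a function to them afterwards. Introducing one new coordinate at a time is also a classical device [13]. These examples do not give a lower bound in $\kappa$ for Problem (1).

## III. Analysis

In this section we rescale $w$ by $R$ and $F$ by $\kappa$, so that (3) holds with $R=\lambda=1$. We denote the rescaled gap $F(w)-F^\star$ by $\Delta$.

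Condition (3) implies $e^{-\|z\|}H\preceq\nabla^2f(w+z)\preceq e^{\|z\|}H$ [7], [11, Lemma 2.5]. Integrating twice, and using $(e^{-r}+r-1)/r^2\ge1/(2+r)$, we get

$$
\frac{z^\top Hz}{2+\|z\|}\le f(w+z)-f(w)-g^\top z\le\tfrac12e^{\|z\|}z^\top Hz. \tag{5}
$$

The optimality condition $-g-Hd\in\partial h(w+d)$ gives the usual inequalities [3]

$$
\delta\ge d^\top Hd\ge\|d\|^2.
$$

We first bound the progress of one iteration in terms of the decrement.

**Lemma 1.** *With either line search, an iteration decreases $F$ by at least $\frac\sigma4\min(\delta,\sqrt\delta)$. For exact search, one may take $\sigma=1/4$.*

*Proof:* By (5) and convexity of $h$, for $0<t\le1$,

$$
F(w+td)\le F(w)-t\delta\Big(1-\frac t2e^{t\|d\|}\Big). \tag{6}
$$

The test is therefore satisfied whenever $t\le1/(2\max(1,\|d\|))$. Hence backtracking returns $t\ge1/(4\max(1,\sqrt\delta))$. Exact search decreases $F$ at least as much. $\square$

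The next lemma shows that the decrement grows with the gap.

**Lemma 2.** *We have $\delta\ge2\Delta/(2+\sqrt{2\Delta})$.*

*Proof:* Put $z=w^\star-w$ and $\theta=2/(2+\|z\|)$. The left side of (5) gives

$$
g^\top z+h(w^\star)-h(w)\le-\Delta-\tfrac\theta2z^\top Hz.
$$

Comparing $d$ with $\theta z$ in (4), and using convexity of $h$, we obtain

$$
-\delta\le\theta\big(g^\top z+h(w^\star)-h(w)\big)+\tfrac{\theta^2}2z^\top Hz\le-\theta\Delta.
$$

Finally, $\|z\|\le\sqrt{2\Delta}$ by strong convexity. $\square$

We can now state the upper bound in the original units.

**Proposition 1.** *On Problem (2), Algorithm 1 with either line search reaches $F(w)-F^\star\le\varepsilon$ within*

$$
O\Big(1+\big[\kappa\,(F(w_0)-F^\star)\big]^{3/4}+\log\log\big(3+\tfrac1{\kappa\varepsilon}\big)\Big)
$$

*iterations. The constant depends only on $\sigma$. For Problem (1) with $w_0=0$, the middle term is at most $\kappa^{3/4}$.*

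*Proof:* While $\Delta\ge2$, Lemma 2 gives $\delta\ge\sqrt{\Delta/2}\ge1$. By Lemma 1, the gap decreases by at least $\frac\sigma4(\Delta/2)^{1/4}$. By concavity, $\Delta^{3/4}$ then decreases by at least $\sigma/7$ per iteration. This accounts for the middle term.

Once $\Delta\le2$, we have $\delta\ge\Delta/2$, so the gap contracts by the factor $1-\sigma/8$. It falls below any prescribed constant after a constant number of iterations.

When $\Delta$ is small enough, Lemma 1 implies $\|d\|^2\le\delta\le4\Delta/\sigma$, and (6) shows that the unit step is accepted. The vector $\xi=\nabla f(w+d)-g-Hd$ belongs to $\partial F(w+d)$, and

$$
\|\xi\|_{H^{-1}}\le(e^{\|d\|}-1)\|d\|_H=O(\delta).
$$

Apply the left side of (5) at $w+d$, with $H_+=\nabla^2f(w+d)$ and $z=w^\star-w-d$. Since $\|z\|\le2$,

$$
F(w+d)-F^\star\le-\xi^\top z-\tfrac14z^\top H_+z\le\|\xi\|^2_{H_+^{-1}}=O(\Delta^2).
$$

Convergence is thus quadratic from this point on, for both rules. The last claim follows from $F(0)=\log2$ and $F^\star\ge0$. $\square$

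The exponent persists for mildly non-convex penalties. Suppose that $F=f+h-h_2$, where $h_2$ is convex and $\nabla h_2$ is $(\lambda/2)$-Lipschitz. The DC proximal Newton method of Rakotomamonjy et al. [17] replaces $g$ by $g-\nabla h_2(w)$ in (4). Lemma 1 is unchanged, because the linearization majorizes $-h_2$. In Lemma 2, the first-order Taylor remainder of $h_2$ is at most half that of $f$, which gives $\delta\ge\Delta/(2+2\sqrt\Delta)$. Proposition 1 then holds with $\log$ in place of $\log\log$.

## IV. Worst-case datasets

The analysis indicates what a hard problem must look like. At a gap of order $m^2$, the decrement must be close to $m$ and most step sizes must be close to $m^{-1/2}$. We now sustain this behavior for about $m^{3/2}$ iterations.

We work with weighted examples $(a_i,W_i)$ and the objective

$$
F(w)=\tfrac12\|w\|^2+\sum_iW_i\,\ell(a_i^\top w). \tag{7}
$$

Let $m$ be a large power of four, and let $U$ be the power of two in $[\log^2m,2\log^2m)$. Set

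$$
s=U^{-6},\qquad \tau=m^{-1/2},\qquad \rho=(mU)^{-1/2},\qquad D=mU^8,\qquad \nu^2=D^2\rho^2/s=mU^{21}.
$$

Asymptotic notation refers to $m\to\infty$ and is uniform in all indices and tuning parameters. The notation $\tilde O$ hides powers of $\log m$.

The prescribed step sizes $t_1,\dots,t_T$ form $2m$ identical *phases*, numbered $m+1,\dots,3m$. With $\bar s=s/U^2$, one phase is

$$
\bar s,\ \bar s/2,\ \dots,\ 2\tau,\ \underbrace{\tau,\ \dots,\ \tau}_{\bar s/\tau\text{ times}},\ 2\tau,\ \dots,\ \bar s,\ s.
$$

We call its last step *long* and the others *short*. The short steps of a phase sum to at most $5\bar s$. Consecutive step sizes differ by a factor of at most $U^2$, and $T=(2+o(1))m^{3/2}U^{-8}$. Iterate $k$ belongs to the phase of step $k$, and iterate $T+1$ belongs to phase $3m+1$.

### A. Planned trajectories

For $u\ge U$, the loss $\ell(u)$ and its first two derivatives are at most $e^{-U}$ in absolute value. The same holds for $\ell(u)+u$ when $u\le-U$. We first ignore these tails and then correct for them exactly.

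**Definition 1.** A *model* of $F$ at $w$ is obtained by deleting some examples whose margins at $w$ are at least $U$, and replacing $\ell(u)$ by $-u$ for one example whose margin is at most $-U$. That example is the *driver* of the model.

A *plan* consists of points $p_0=0,p_1,\dots,p_N$, the function $\hat F_0=F$, and models $\hat F_k$ at $p_k$ for $k\ge1$, such that:

1. The step $p_{k+1}-p_k$ is a positive multiple of the Newton direction $\hat d_k$ of $\hat F_k$ at $p_k$.
2. The driver of $\hat F_k$ is deleted in every $\hat F_i$ with $i\ge2$ and $i\ne k$.
3. One example, the *starter*, is deleted in every $\hat F_k$ with $k\ge1$, and its vector satisfies $a^\top\hat d_0\ge4$.
4. All weights are at least $1$. The number of examples, the weights, and the norms of $a_i$, $p_k$ and $\hat d_k$ are bounded by a fixed power of $m$.

**Lemma 3.** *Given a plan with $m$ large, the examples can be perturbed by $o(1)$ so that the new objective $\tilde F$ has Newton direction exactly $\hat d_k$ at $p_k$ for all $k<N$. The new weights are integer multiples of a fixed negative power of $m$. At the points $p_k$ and $p_k+t\hat d_k$ with $0\le t\le1$, function values and slopes along the planned directions change by $o(1)$.*

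*Suppose also that the plan depends continuously on $\beta\in[\beta_-,\beta_+]^N$, with fixed weights and fixed roles for the examples. Suppose that $\nabla\hat F_k(p_k)^\top\hat d_{k-1}$ is at most $-1$ when $\beta_k=\beta_-$ and at least $1$ when $\beta_k=\beta_+$. Then $\beta$ can be chosen so that, in addition, $\nabla\tilde F(p_k)^\top\hat d_{k-1}=0$ for $1\le k\le N$.*

*Proof:* See Appendix A. $\square$

### B. A block with a small decrement

The first block has variable $X$ and orthonormal basis $e_0,\dots,e_{3m+3}$. For $1\le j\le3m+1$, put

$$
b_j=6(e_1+\dots+e_j)+7e_{j+1}+3e_{j+2},\qquad \alpha_j=e_0+\rho b_j.
$$

The block contains the *walls* $(\alpha_j,S_j)$ for $m<j\le3m+1$, with weights $S_j$ to be chosen. It also contains the example $(e_0/(UD),\,2UD^2)$, which pulls $X$ in the direction $e_0$. The loss of this last example is

$$
\psi(\zeta)=2UD^2\ell\big(\zeta/(UD)\big),\qquad \zeta=e_0^\top X,
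$$

and it satisfies $\psi'(0)=-D$ and $0\le\psi''\le1/U$.

During phase $j$ we keep only wall $j$. Its vector is almost parallel to the gradient, so its curvature makes the decrement small. For an iterate $k$ in phase $j$, define

$$
\Psi(X)=\tfrac12\|X\|^2+\psi(e_0^\top X),\qquad \Phi_k(X)=\Psi(X)+S_j\ell(\alpha_j^\top X).
$$

Let $d_k^X$ and $\delta_k^X$ be the Newton direction and decrement of $\Phi_k$ at $X_k$, and set $X_{k+1}=X_k+t_kd_k^X$. Finally, let $q=-e_1/(6\rho D)$.

**Lemma 4.** *There exist $X_1$ and weights $S_j\in[mU,4mU]$ with the following properties.*

*(a) At every iterate of phase $j$, wall $j$ has a nonnegative margin and all other walls have margins at least $U$. At $X_1$, all wall margins are at most $4U$.*

*(b) We have $\delta_k^X=\Theta(\nu^2)$, and*

$$
\nabla\Phi_{k+1}(X_{k+1})^\top d_k^X=-(1+o(1))\delta_k^X,\qquad
\Phi_k(X_k)-\Phi_{k+1}(X_{k+1})\ge(1-o(1))t_k\delta_k^X.
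$$

*(c) We have $\|X_k\|\le D$, and $q^\top(X_k+td_k^X)=1+o(1)$ for $0\le t\le1$.*

*(d) We have $\nabla\Phi_1(X_1)^\top X_1=-s\nu^2$.*

*Proof:* See Appendix B. $\square$

### C. A block that controls the line search

The second block has variable $Y$ and orthonormal basis $e'_*,e'_0,\dots,e'_{T+1}$. Take $\omega=U^2\nu$ for exact search and $\omega=\nu/U$ for backtracking. Given $\beta_k\in[U^{-5},U^{-3}]$, the block contains the examples $(c_k,\omega)$, where

$$
c_k=\sqrt{U/\omega}\;e'_*+e'_k-\beta_ke'_{k-1},\qquad1\le k\le T+1.
$$

Example $c_k$ will be the driver at iterate $k$. Accordingly, set

$$
Q_k(Y)=\tfrac12\|Y\|^2-\omega c_k^\top Y,\qquad d_k^Y=\omega c_k-Y_k,\qquad Y_{k+1}=Y_k+t_kd_k^Y,
$$

starting from $Y_1=\sqrt{U\omega}\,e'_*+s\omega e'_0$. We write $y_i$ for the coordinate along $e'_i$.

**Lemma 5.** *The following statements hold.*

*(a) We have $c_k^\top Y_k\le-U$. For $i\ne k$, we have $c_i^\top Y_k\ge U$, with equality if $k=1$.*

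*(b) At every iterate, $0\le y_i\le t_i\omega$ for $1\le i\le T$. Moreover, $\|Y_k\|^2\le2s\omega^2$ and $|c_i^\top Y_k|\le2s\omega$ for all $i,k$.*

*(c) We have $\|d_k^Y\|^2=O(\omega^2)$ and $Q_{k+1}(Y_{k+1})-Q_k(Y_k)\le O(t_k\omega^2)$. Moreover,*

$$
\nabla Q_{k+1}(Y_{k+1})^\top d_k^Y=\beta_{k+1}\omega^2+O(s\omega^2),\qquad
\nabla Q_1(Y_1)^\top Y_1=s\omega^2(\beta_1+s).
$$

*Proof:* In this proof, read $t_0$ as $s$. The coordinate along $e'_*$ never changes, so

$$
c_i^\top Y=U+y_i-\beta_iy_{i-1}.
$$

Coordinate $y_i$ is zero up to iterate $i$ and equals $t_i\omega$ at iterate $i+1$. At iterate $i+2$ it equals

$$
\omega\big(t_i(1-t_{i+1})-\beta_{i+1}t_{i+1}\big)\ge t_i\omega/2.
$$

Each later step $k$ multiplies it by $1-t_k$.

Thus the margin of $c_i$ equals $U$ before iterate $i$. At iterate $i$ it equals $U-\beta_it_{i-1}\omega$, which is at most $-U$ because $\beta_i\tau\omega\ge U^4$. At iterates $i+1$ and $i+2$, we have $\beta_iy_{i-1}\le t_i\omega/U\le y_i$. Later steps preserve the inequality $\beta_iy_{i-1}\le y_i$. This proves (a).

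By induction $\sum_iy_i\le\omega$, and each $y_i$ is at most $s\omega$. Since $U\le s\omega$, part (b) follows.

For (c), convexity gives $\|Y_{k+1}\|^2\le\|Y_k\|^2+t_k\omega^2\|c_k\|^2$. The linear term of $Q_k(Y_k)$ is nonnegative, and that of $Q_{k+1}(Y_{k+1})$ is at most $t_k\omega^2$. The first slope is $(Y_{k+1}-\omega c_{k+1})^\top(\omega c_k-Y_k)$. We expand it using (b) and $c_{k+1}^\top c_k=U/\omega-\beta_{k+1}$. The remaining claims follow by substitution. $\square$

### D. The examples seen from the origin

The *core* consists of the two blocks and one *ballast* example $(2Uq,B)$, where $B=m^2U^{20}$. At $z_k=(X_k,Y_k)$ the ballast has margin $(2+o(1))U$. Hence $\Phi_k+Q_k$ is a model of the core objective $F_{\rm c}$ at $z_k$.

At the origin all margins vanish, so no example can be ignored. Let $g_0$ and $H_0$ be the gradient and Hessian of $F_{\rm c}$ there, and put

$$
v_{\rm b}=g_0+H_0z_1,\qquad v_{\rm e}=-g_0-H_0z_1/(4U).
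$$

These vectors will be used to reach $z_1$ under backtracking and exact search, respectively.

**Lemma 6.** *For every $k$,*

$$
-g_0^\top z_k\ge0,\qquad v_{\rm b}^\top z_k\ge BU^2/2,\qquad v_{\rm e}^\top z_k\ge BU/2.
$$

*Moreover, $v_{\rm e}^\top z_1\le BU$ and $z_1^\top H_0z_1=O(BU^2)$. The norms of $g_0$, $v_{\rm b}$ and $v_{\rm e}$ are $\tilde O(m^2)$.*

*Proof:* For $\theta\in[0,1]$,

$$
g_0+\theta H_0z_1=\theta z_1+\sum_iW_i\Big(\frac\theta4a_i^\top z_1-\frac12\Big)a_i.
$$

The ballast contributes $(1+o(1))BU$, $(1+o(1))BU^2$ and $(3/4+o(1))BU$ to the three displayed products. The ridge term, the example defining $\psi$, the first wall, and $c_1,c_k$ contribute $O(D^2+\omega^3)=o(B)$ in absolute value.

Every other example has a margin in $[U,4U]$ at $z_1$ and a nonnegative margin at $z_k$. Its contribution to each product is therefore nonnegative. The total weight of these examples is $O(m^2U+T\omega)=o(B)$, which gives the two upper bounds. The norm bounds follow from the triangle inequality. $\square$

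### E. Lower bound

**Proposition 2.** *Fix either exact search or backtracking with $\sigma\in(0,1/2)$. There is a constant $C$ with the following property. For every sufficiently large $\kappa$, some instance of Problem (1) with $R^2/\lambda=\kappa$, at most $\kappa^C$ examples and dimension at most $\kappa^{3/4}$ is such that Algorithm 1, started at the origin, satisfies*

$$
F(w_k)-F^\star\ge(\log\kappa)^{-C}\qquad\text{for all }k\le\kappa^{3/4}(\log\kappa)^{-C}.
$$

*Proof:* For each rule, we complete the core into an objective of the form (7) on which the algorithm follows $z_1,\dots,z_{T+1}$.

*i) Exact search.* Take $p_k=z_k$, $\hat F_k=\Phi_k+Q_k$ and $\hat d_0=z_1/(4U)$. Let $\theta$ be the positive solution of

$$
\theta(\theta/4-1/2)=16\,v_{\rm e}^\top\hat d_0/B.
$$

By Lemma 6 the right side lies in $[2,4]$, so $4\le\theta\le6$. Add a starter with vector $\theta v_{\rm e}/(v_{\rm e}^\top\hat d_0)$ and weight $B/16$. It contributes $v_{\rm e}$ to $\nabla F(0)+\nabla^2F(0)\hat d_0$, while the core contributes $-v_{\rm e}$. Hence $\hat d_0$ is the Newton direction at the origin. The starter has norm $\tilde O(1)$ and margin at least $8U$ at every $z_k$.

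We thus have a plan that depends continuously on $\beta$. By Lemmas 4 and 5,

$$
\nabla\hat F_k(z_k)^\top\hat d_{k-1}=
\begin{cases}
\dfrac{s\nu^2}{4U}\,\big(U^4\beta_1-1+U^{-2}\big),&k=1,\\[2mm]
\nu^2\big(U^4\beta_k-\Theta(1)\big),&k\ge2.
\end{cases}
$$

These slopes are below $-1$ at $\beta_k=U^{-5}$ and above $1$ at $\beta_k=U^{-3}$. Lemma 3 gives an objective for which each planned direction is the Newton direction and each planned step ends with zero slope. By strict convexity, exact search follows the plan.

*ii) Backtracking: the plan.* Fix $\beta_k=U^{-3}$ and put $Z=mU^{30}$. Add a coordinate $\chi$ with basis vector $e_\chi$, and the example $(e_\chi/(U^{30}Z),\,2U^{30}Z^2)$. Let $G(\chi)$ be its loss plus $\chi^2/2$. Then

$$
G'(0)=-Z,\qquad 1\le G''\le1+U^{-30},
$$

so the minimizer of $G$ is $Z+O(m)$.

The plan begins with two unit steps, the first of which goes to $\bar p=(Z/2)e_\chi$. Add an example of weight $B$ with vector

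$$
a_{\rm L}=v_{\rm b}/B-(2U/Z)e_\chi.
$$

Its margin at $\bar p$ is $-U$. The model at $\bar p$ is $F_{\rm c}+G-Ba_{\rm L}^\top w$. By the definition of $v_{\rm b}$, its unit Newton step leads to $(z_1,\chi_1)$, where $\chi_1=Z+O(m)$.

From there we use the models $\Phi_k+Q_k+G$ and the step sizes $t_k$. Denote the resulting points, directions and decrements by $x_k=(z_k,\chi_k)$, $d_k$ and $\delta_k$. Step $k$ decreases $G$ by at least $(1-s)t_k$ times its own decrement. Hence $\chi_k=Z+O(m)$, and the total decrease of $G$ is $O(m^2)$. Since $\omega=o(\nu)$, Lemmas 4 and 5 show that step $k$ decreases the model value by at least $(1-o(1))t_k\delta_k$, and that

$$
\sum_kt_k\delta_k=O(ms\nu^2)=O(m^2U^{15}). \tag{8}
$$

Lemma 6 gives $a_{\rm L}^\top x_k\ge U^2/2-3U\ge U$, so this example can be deleted at every $x_k$.

To reject longer steps, add for each $k\le T$ a *guard* with weight $10\delta_k/\omega$ and vector

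$$
-e'_k+\tfrac32t_k\omega\,q+(2U/Z)e_\chi.
$$

This vector has norm $O(1)$. Its margin is $U$ at $\bar p$ and lies in $[U,2t_k\omega]$ at every $x_i$. By (8), the guards have total weight $o(B)$, and the weighted sum of their margins at any $x_i$ is $O(m^2U^{15})$.

It remains to add a starter. Summing over the examples introduced so far, put

$$
v=\sum_iW_i\Big(\frac12-\frac{a_i^\top\bar p}4\Big)a_i-\bar p.
$$

Explicitly,

$$
v=-g_0+B\Big(\frac12+\frac U4\Big)a_{\rm L}-\Big(\frac U4-\frac12\Big)\sum_{\rm guards}W_ia_i+\Big(\frac12+o(1)\Big)Ze_\chi.
$$

The preceding estimates give

$$
\|v\|=\tilde O(m^2),\qquad v^\top\bar p=(1/4+o(1))Z^2,\qquad v^\top x_k\ge(1/2-o(1))Z^2.
$$

Give the starter the vector $Uv/(v^\top\bar p)$ and the weight $v^\top\bar p/(U^2/4-U/2)$. It contributes $v$ to $\nabla F(0)+\nabla^2F(0)\bar p$, so $\bar p$ is the Newton direction at the origin. Its margin is $U$ at $\bar p$ and at least $U$ at every $x_k$. This completes the plan.

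*iii) Backtracking: the tests.* At the origin, the decrement is $(1/2+o(1))Z^2$, and the unit step decreases $F$ by $(3/8+o(1))Z^2$. At $\bar p$, the decrement is $(1/4+o(1))Z^2$, and the unit step decreases $F$ by at least $(1/8-o(1))Z^2$. The leading terms come from $G$. All other contributions are $O(BU^2+Z^2/U)=o(Z^2)$. Since $\sigma<1/2$, both unit steps are accepted.

At $x_k$, the step $t_k$ is accepted because it gains $(1-o(1))t_k\delta_k$. Now let $2t_k\le t\le1$. At $x_k+td_k$ we have $y_k=t\omega$. By Lemma 4(c), guard $k$ has margin at most $-t\omega/5$, so its loss is at least $2t\delta_k$. The rest of $F$ is convex and has slope $-\delta_k+o(1)$ at $x_k$. Therefore

$$
F(x_k+td_k)\ge F(x_k)+t\delta_k-o(1),
$$

and $t$ is rejected. As $t_k$ is a power of $1/2$, backtracking returns exactly $t_k$. All these comparisons hold with slack tending to infinity, so they survive the perturbation of Lemma 3.

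*iv) Return to Problem (1).* In both constructions, the last $m$ phases decrease the first block by at least a constant times $ms\nu^2$. Meanwhile $0\le Q_k(Y_k)=O(\omega^2)$, and $G$ does not increase. The gap is therefore at least $m^2$ during the first $T/2$ iterations.

All example vectors have norm $\tilde O(1)$, and the total weight $W$ is $\tilde O(m^2)$. Divide the objective by $W$ and repeat each example in proportion to its weight. This gives Problem (1) with $\lambda=1/W$, with $n$ polynomial in $m$, and in dimension $O(T)$. The gap becomes at least $m^2/W$.

Given $\kappa$, take the largest power of four $m$ such that $m^2\log^{C'}m\le\kappa$, for a large enough constant $C'$. Then $R=\sqrt{\kappa/W}$ bounds all the norms, and the claim follows from $T=(2+o(1))m^{3/2}U^{-8}$. $\square$

## V. Conclusions

We have shown that Newton's method, with exact search or Armijo backtracking, has worst-case iteration complexity $\kappa^{3/4}$ on ridge logistic regression, up to logarithmic factors. The self-concordant bound is thus not tight for this problem. The advantage of path following, trust regions and Hessian regularization is nevertheless real, since no sharper analysis of Algorithm 1 can match their guarantees.

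The lower bound is asymptotic. Its logarithmic factors are large, and the dimension of the datasets grows with $\kappa$. The corresponding exponent in fixed dimension is not determined here.

## Appendix

### A. Proof of Lemma 3

Let $\vartheta=m^{-c}$, where $c$ is a large integer, and round all weights up to multiples of $\vartheta^4$. Add a vector $\xi_0$ to the starter and a vector $\xi_k$ to the driver of $\hat F_k$ for $1\le k<N$. We require $\|\xi_k\|\le r_k$, where

$$
r_0=\vartheta,\qquad r_1=\vartheta^2,\qquad r_k=\vartheta^3\quad(k\ge2).
$$

For large $c$, condition 4 ensures that the relevant margins, values and slopes change by $o(1)$.

An example $(a,W)$ contributes $W\big(\ell'(a^\top p_k)+\ell''(a^\top p_k)a^\top\hat d_k\big)a$ to the Newton residual at $p_k$. By condition 1, this residual can be written as

$$
\nabla\tilde F(p_k)+\nabla^2\tilde F(p_k)\hat d_k=J_k\xi_k+E_k(\xi).
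$$

For $k\ge1$, we take $J_k=-WI$, where $W$ is the weight of the driver. For $k=0$, we take

$$
J_0=W\Big[\Big(\frac{a^\top\hat d_0}4-\frac12\Big)I+\frac14a\hat d_0^\top\Big],
$$

where $(a,W)$ is the starter. Condition 3 and the Sherman–Morrison formula show that $J_0$ is invertible. All the norms $\|J_k^{-1}\|$ are polynomially bounded in $m$.

We now bound the remainders, up to polynomial factors that do not depend on $c$.

- For $k\ge2$, every other perturbed vector belongs to a deleted example. Thus $E_k$ contains only rounding errors of order $\vartheta^4$ and tails of order $e^{-U}\le m^{-\log m}$.
- For $k=1$, it also contains the effects of the $\xi_i$ with $i\ge2$, which are of order $\vartheta^3$.
- For $k=0$, it contains rounding errors, the effects of the $\xi_i$ with $i\ge1$, and a term quadratic in $\xi_0$. These are of order at most $\vartheta^2$.

Hence, for some $c_0$ independent of $c$ and all large $m$,

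$$
\|J_k^{-1}E_k(\xi)\|\le m^{c_0}\vartheta\,r_k.
$$

If $c>c_0$, the continuous map $\xi_k\mapsto-J_k^{-1}E_k(\xi)$ sends the product of balls into itself. By Brouwer's theorem it has a fixed point, at which all Newton residuals vanish.

For the second statement, include $\beta$ among the unknowns. Map $\beta_k$ to the projection of $\beta_k-\nabla\tilde F(p_k)^\top\hat d_{k-1}$ onto $[\beta_-,\beta_+]$, and apply Brouwer's theorem jointly in $(\xi,\beta)$. At a fixed point, a positive slope would force $\beta_k=\beta_-$, and a negative slope would force $\beta_k=\beta_+$. Both cases contradict the sign assumptions, because true and model slopes differ by $o(1)$. $\square$

### B. Proof of Lemma 4

Direct computation gives

$$
b_i^\top b_l=36\min(i,l)+60-2\cdot\mathbf 1_{i=l}+3\cdot\mathbf 1_{|i-l|=1}. \tag{9}
$$

In particular, $\|\alpha_j-e_0\|=O(U^{-1/2})$ and $\|\alpha_{j+1}-\alpha_j\|\le6\rho$. We will use the identity $sD\rho^2=U$.

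Every iterate in phase $j$ will have the form

$$
X=\eta e_0-\sum_{l\le j}\mu_l\alpha_l,\qquad\mu_l\ge0.
$$

Put $M_i=\sum_{l\le i}\mu_l$, $M=\sum_l\mu_l$, $\zeta=e_0^\top X$ and $\gamma=\eta+\psi'(\zeta)$. Then

$$
\nabla\Psi(X)=\gamma e_0-\sum_l\mu_l\alpha_l,\qquad
(\alpha_i-\alpha_j)^\top X=\rho^2\sum_l\mu_l(b_j-b_i)^\top b_l. \tag{10}
$$

*i) Initial point.* Let $\bar\alpha$ be the average of $\alpha_1,\dots,\alpha_m$ with weights proportional to $(1-s)^{m-l}$. For $\eta>0$, consider

$$
X_1=\eta\Big(e_0-\frac{\bar\alpha}{\alpha_{m+1}^\top\bar\alpha}\Big).
$$

Then $\alpha_{m+1}^\top X_1=0$. By (9), $\alpha_{m+1}^\top\bar\alpha=1+(36+o(1))/U$, so $\zeta=\Theta(\eta/U)$.

The function $\gamma=\eta-D+O(\eta/U)$ is continuous and increasing in $\eta$. We restrict $\eta$ to the interval on which $|\gamma|\le\nu/\sqrt U$. On this interval, $\eta=(1+o(1))D$ and $\|X_1\|=o(D)$.

By (9) and (10), $|\alpha_l^\top X_1|=O(D\rho^2(m+1-l))$ for $l\le m$. Hence

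$$
\nabla\Phi_1(X_1)^\top X_1=\gamma\zeta-\sum_l\mu_l\alpha_l^\top X_1=\gamma\zeta+O(\nu^2).
$$

At the two ends of the interval, $\gamma\zeta=\pm\Theta(\nu D/U^{3/2})$, which dominates $\nu^2$. Some $\eta$ in the interval therefore gives (d).

*ii) One Newton step.* Suppose that $\|X\|\le D$, that $u=\alpha_j^\top X\in[0,U^{-1/2}]$, and that $S_j\in[mU,4mU]$. Let $d$ be the Newton direction and put $\dot u=\alpha_j^\top d$. The gradient has norm $O(D)$, so $\|d\|=O(D)$. The Newton equation reads

$$
X+d=\eta^+e_0-\mu^+\alpha_j, \tag{11}
$$

where

$$
\eta^+=-\psi'(\zeta)-\psi''(\zeta)e_0^\top d=(1+o(1))D,\qquad
\mu^+=S_j\big(\ell'(u)+\ell''(u)\dot u\big).
$$

Taking the inner product of (11) with $\alpha_j$ gives

$$
\dot u=\frac{\eta^+-u-\|\alpha_j\|^2S_j\ell'(u)}{1+\|\alpha_j\|^2S_j\ell''(u)}=(4+o(1))\frac D{S_j}. \tag{12}
$$

Consequently, $0<\dot u\le5U^7$, $\mu^+=(1+o(1))D$ and $\|X+d\|=o(D)$. These estimates use only the three hypotheses above, so their errors do not accumulate from one step to the next.

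*iii) Choice of the weights.* Suppose that phase $j$ starts with $u=0$ and $\|X\|\le D$. For any $S_j\in[mU,4mU]$, part ii) applies throughout the phase. Indeed, each new iterate is a convex combination of $X$ and $X+d$, and the short steps raise $u$ by at most $25\bar sU^7=25/U$.

By (11), a step of size $t$ multiplies all the $\mu_l$ by $1-t$ and adds $t\mu^+$ to $\mu_j$. The step sizes of a phase sum to $(1+o(1))s$. Together with the choice of $X_1$, this shows that at every iterate of phase $j$,

$$
M=(1+o(1))D,\qquad \mu_j=o(sD),\qquad \mu_{j-1}=(1+o(1))sD,\qquad \max_l\mu_l\le(1+o(1))sD. \tag{13}
$$

After the long step, both $\mu_j$ and $\mu_{j-1}$ equal $(1+o(1))sD$. By (9), (10) and (12), the margin of the next wall is then

$$
\alpha_{j+1}^\top X=\alpha_j^\top X-\rho^2(5\mu_j-3\mu_{j-1})
=(4+o(1))\frac{mU^2}{S_j}-(2+o(1))U.
$$

This is positive for $S_j=mU$ and negative for $S_j=4mU$. By continuity we can choose $S_j$ to make it zero, and the induction proceeds to phase $j+1$. We set $S_{3m+1}=mU$. Since $q^\top X=M/D$ and $q^\top(X+d)=\mu^+/D$, part (c) follows.

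*iv) Margins.* Let $i\ne j$, and consider the coefficients $(b_j-b_i)^\top b_l$ in (10). By (9):

- For $l=j$, the coefficient is at least $-5$.
- For $l=j-1$, it equals $3$ if $i>j$ and is at least $5$ if $i<j$.
- For $l\le j-2$, it is nonnegative, except for the value $-3$ at $l=i-1$. This exception requires $i<j$.

By (13), $\alpha_i^\top X\ge u+(2-o(1))U\ge U$. At $X_1$, each wall $i>m+1$ has margin $3\rho^2\mu_m=(3+o(1))U$. This proves (a).

*v) Length of the direction.* Put $r=\sum_l\mu_l(\alpha_j-\alpha_l)$. This vector is supported on coordinates $1,\dots,j+2$, where $|r_i|\le7\rho M_{i-1}$. For $3\le i\le j$,

$$
r_i=\rho\,(6M_{i-3}+3\mu_{i-2}-\mu_{i-1}).
$$

A full phase multiplies the older coefficients by a factor in $[1-2s,1-s]$, and the initial coefficients are geometric with ratio $1-s$. Therefore $M_{j-i}\le2D(1-s)^{i-1}$ for all $i\ge0$, and $M_{j-i}\ge D/10$ for $0\le i\le1/s$. Summing the squared coordinates gives

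$$
\|r\|^2=\Theta(\rho^2D^2/s)=\Theta(\nu^2).
$$

Assume inductively that $|\gamma|\le\nu/\sqrt U$. By (11),

$$
d=(\eta^+-\eta)e_0+(M-\mu^+)\alpha_j-r,\qquad \eta^+-\eta=-\gamma+O(\|d\|/U).
$$

We have $\dot u=o(\nu)$, and $\alpha_j^\top r=o(\nu)$ because $r\perp e_0$. Taking the inner product with $\alpha_j$ thus gives $M-\mu^+=o(\nu+\|d\|)$. It follows that

$$
\|d\|=(1+o(1))\|r\|=\Theta(\nu).
$$

After a step of size $t$, the new value of $\gamma$ is $(1-t)\gamma+O(t\nu/U)$. This preserves the inductive assumption.

*vi) Decrement, slope and decrease.* By (12), $S_j\dot u^2=O(s\nu^2)$. Hence

$$
\delta_k^X=(1+o(1))\|d\|^2=\Theta(\nu^2),\qquad
\nabla\Psi(X)^\top d=-\delta_k^X+O(D).
$$

Along the step, the slope of $\Psi$ changes by at most $2s\|d\|^2$. It therefore remains $-(1+o(1))\delta_k^X$.

The wall in $\Phi_{k+1}$ is wall $j$ or wall $j+1$. Its contribution to the final slope is at most $4mU(\dot u+6\rho\|d\|)=o(\nu^2)$ in absolute value. During a short step, the wall loss decreases because $\dot u>0$. At a long step, the new wall has loss at most $4mU\log2=o(s\nu^2)$. This proves (b). $\square$
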